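\documentclass[11pt]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\oo}{^{\otimes2}}

\begin{document}

\title{Existence and bias of Firth's modified estimates\\ in the Cox regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Cox regression, monotone likelihood is commonly handled by adding half the log-determinant of the observed information to the log partial likelihood.
This method, known as Firth's correction, is meant to give a finite estimate and to remove the first-order bias.
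We prove that it does the former but not the latter, and we determine the remaining bias under general conditionally independent censoring.
For uncensored data with zero coefficients, the correction exactly doubles the first-order bias.
It also removes none of the bias caused by irrelevant covariates, so the coverage of its confidence intervals can tend to zero when their number grows faster than $\sqrt n$.
We then give a tuning-free penalty, built from the Schoenfeld and score residuals, and prove that it has both intended properties.
The results concern global maximizers and allow almost $n^{2/3}$ covariates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The proportional hazards model of \cite{Cox72} is the standard regression model for censored survival times, and its coefficients are usually estimated by maximizing the partial likelihood.
No finite estimate is obtained when, for some linear combination of the covariates, every subject who fails has the largest value in the risk set.
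This counterpart of data separation is called monotone likelihood \citep{BJ81}.
The usual remedy, due to \cite{HS01}, adds half the log-determinant of the observed information to the log partial likelihood.
It is known as Firth's correction and is implemented in the SAS procedure PHREG and the R package \texttt{coxphf}.

The name refers to \cite{Firth93}, who showed that this penalty, the logarithm of Jeffreys' prior, removes the bias of order $1/n$ for the canonical parameter of a full exponential family.
In logistic regression the same penalty keeps the estimate finite \citep{KF21}.
\cite{OT23} completed the existence proof for binomial models by showing that the penalty diverges uniformly over directions, and they listed the Cox model among the other models to which the method has been carried over.
The appeal of the method is that one penalty, with nothing to tune, gives both existence and bias reduction.

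These properties do not transfer automatically.
Each factor of the partial likelihood has the form of a canonical exponential family, but the risk sets depend on earlier failures, so the information is random and correlated with the score.
In noncanonical parametric models, the Jeffreys-prior penalty and Firth's adjustment are known to differ in general \citep{Firth93,KF09}.
For the unpenalized Cox estimator, \cite{Gu92} obtained an Edgeworth expansion, \cite{MCCC04} proposed bias corrections of order $1/n$, and \cite{ZZY22} studied the bias for Gaussian covariates whose number is proportional to $n$.
We know of no bias expansion for the penalized estimator itself, and of no penalty for the partial likelihood that has been proved to have both properties.

In this study, we settle both questions for the estimator of \cite{HS01}.
It exists whenever the partial likelihood identifies the coefficients, but its first-order bias does not vanish and can exceed that of the estimator it corrects.
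The defect cannot be repaired by changing the power of the penalty, or by any bounded continuous correction based on finitely many normalized derivatives of the log partial likelihood.
It can be repaired with subject-level residuals.
Adapting an idea of \cite{KL24}, we construct a penalty for which the estimate exists under the same minimal condition and has no first-order bias.
Section \ref{sec:exist} treats existence, Section \ref{sec:bias} proves the bias expansion and its consequences for inference, and Section \ref{sec:fail} evaluates the bias of the usual correction.

\section{Existence guarantee for penalized partial likelihoods}
\label{sec:exist}

For $i=1,\dots,n$, let $t_i$ be the observed time, $\delta_i$ the event indicator, and $x_i\in\R^p$ the covariate vector of subject $i$.
Put $X=(x_1,\dots,x_n)^\top$, $D=\{k:\delta_k=1\}$, and $R_k=\{i:t_i\ge t_k\}$.
Sums over $k$ always run over $D$.
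We write $v\oo=vv^\top$, and $|\cdot|$ for the determinant of a matrix.
The Euclidean or operator norm is $\|\cdot\|$, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.
Define
\[
\pi_{ik}(\beta)=\frac{1\{i\in R_k\}\exp(x_i^\top\beta)}{\sum_{j\in R_k}\exp(x_j^\top\beta)},\qquad
z_{ik}(\beta)=x_i-\sum_j\pi_{jk}x_j,\qquad
H_i(\beta)=\sum_k\pi_{ik}.
\]
The log partial likelihood is $l(\beta)=\sum_k\log\pi_{kk}$, its gradient is $U(\beta)=\sum_kz_{kk}$, and its negative Hessian is
\begin{equation}
\label{eq:J}
J(\beta)=\sum_k\sum_i\pi_{ik}z_{ik}\oo=\frac12\sum_k\sum_{i,j}\pi_{ik}\pi_{jk}(x_i-x_j)\oo .
\end{equation}
The vectors $z_{kk}$ are the residuals of \cite{Sch82}, and $u_i(\beta)=\delta_iz_{ii}-\sum_k\pi_{ik}z_{ik}$ are the score residuals used by \cite{LW89}.
Put
\[
S(\beta)=\sum_kz_{kk}\oo,\qquad K(\beta)=\sum_{i=1}^nu_i\oo .
\]
The Cauchy--Schwarz inequality gives
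\begin{equation}
\label{eq:K}
K\preceq 2S+2(\max_iH_i)J .
\end{equation}

We study maximizers of $l^*=l+P$, where $P$ is one of the penalties
\begin{align}
P_\lambda(\beta)&=\lambda\log|J(\beta)|\qquad(\lambda\ge0\text{ fixed}),\label{eq:Plam}\\
P_\dagger(\beta)&=\frac12\log|J(\beta)+S(\beta)|-\tr\bigl[\{J(\beta)+S(\beta)\}^{-1}K(\beta)\bigr].\label{eq:Pdag}
\end{align}
The corresponding estimators are denoted by $\hat\beta^{(\lambda)}$ and $\hat\beta^\dagger$.
Thus $\hat\beta^{(0)}$ is Cox's estimator, $\hat\beta^{(1/2)}$ is Firth's modified estimator as defined by \cite{HS01}, and $\hat\beta^\dagger$ is the proposed estimator.
All of them depend on the times only through their ranks and are equivariant under affine changes of the covariates.

We say that the \emph{rank condition} holds if the vectors $x_i-x_k$ ($k\in D$, $i\in R_k$) span $\R^p$.
By \eqref{eq:J}, this is equivalent to positive definiteness of $J(\beta)$ for one, and then for every, $\beta$.
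If it fails, $l$ is constant along a direction, and $J$ and $J+S$ are singular everywhere.

\begin{theorem}
\label{the:exist}
Let $P=P_\lambda$ with $\lambda>0$, or $P=P_\dagger$.
Under the rank condition, $l^*(\beta)\to-\infty$ as $\|\beta\|\to\infty$, so the set of maximizers of $l^*$ is nonempty and compact.
If all $x_i$ belong to a finite set $\cX$, every maximizer has norm at most $Cn\log n$, where $C$ depends only on $\cX$ and the choice of penalty.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{the:exist}]
For the first claim we may take $\cX=\{x_1,\dots,x_n\}$.
The rank condition implies $n\ge2$.
Since $\pi_{kk}\ge e^{l}$ and $l\le0$, we have $S\preceq e^{-l}J$ and $|J+S|\le2^pe^{-pl}|J|$.
Also $|J+S|\le(Cn)^p$.
Combining these two bounds with exponents $1/p$ and $1-1/p$, and dropping the nonpositive term in \eqref{eq:Pdag}, we get
\[
l+P_\dagger\le\frac l2+\frac1{2p}\log|J|+C\log n .
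\]
By Lemma \ref{lem:det}, each penalty therefore satisfies $l^*(\beta)\le C\log n-\|\beta\|/C$ for a suitable $C$.
As $l^*$ is continuous, the first claim follows.
Next, $l(0)\ge-n\log n$, the trace in \eqref{eq:Pdag} is at most $2np$ by \eqref{eq:K}, and $\log|J(0)+S(0)|\ge\log|J(0)|\ge-C\log n$ by Lemma \ref{lem:det}.
Hence $l^*(0)\ge-Cn\log n$, which gives the second claim.
\end{proof}

\begin{lemma}
\label{lem:det}
Under the rank condition, there are $c_0,C>0$ depending only on $\cX$ such that $|J(\beta)|\le Cn^{3p}\exp(-c_0\|\beta\|)$ for all $\beta$, and $J(0)\succeq c_0^2I_p/(2n^2)$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of differences of elements of $\cX$.
Let $c_0$ be the least singular value among the finitely many nonsingular $p\times p$ matrices $F$ with columns in $\mathcal V$.
For $i,j\in R_k$, the product $\pi_{ik}\pi_{jk}$ is at most the smaller factor divided by the larger, which equals $\exp\{-|(x_i-x_j)^\top\beta|\}$.
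Thus \eqref{eq:J} gives $J\preceq n^3\sum_{v\in\mathcal V}\exp(-|v^\top\beta|)v\oo$.
By the Binet--Cauchy formula,
\[
|J(\beta)|\le n^{3p}\sum_F|F|^2\exp(-\|F^\top\beta\|_1)\le Cn^{3p}\exp(-c_0\|\beta\|).
\]
The second claim follows from \eqref{eq:J}, because $\pi_{ik}(0)\ge1/n$ for $i\in R_k$.
\end{proof}

Once $J$ is written as a sum over pairs, Lemma \ref{lem:det} is the Binet--Cauchy argument of \cite{OT23}.
Nothing about the sets $R_k$ was used except that $k\in R_k$.
Theorem \ref{the:exist} therefore also covers strata, delayed entry, and Breslow's treatment of ties.

\section{First-order bias of the penalized estimators}
\label{sec:bias}

From now on, $(t_i,\delta_i,x_i)$ are independent copies of $(\tilde T,\delta,x)$, where $\tilde T=\min(T,T^{\rm c})$ and $\delta=1\{T\le T^{\rm c}\}$.
Given $x$, the censoring time $T^{\rm c}\in[0,\infty]$ is independent of $T$, and
\[
\Pr(T>t\mid x)=\exp\{-r\Lambda(t)\},\qquad r=\exp(x^\top\beta_0),
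\]
where $\Lambda$ is continuous and nondecreasing from $0$ to $\infty$.
Put $Y(t)=1\{\tilde T\ge t\}$, $y(t)=EY(t)$, and $s(t)=E\{Y(t)r\}$.
For $y(t)>0$, let
\[
E_tf=\frac{E\{Y(t)rf(x)\}}{s(t)},\qquad \mu(t)=E_tx,\qquad z(t)=x-\mu(t),\qquad V(t)=E_t\{z(t)\oo\}.
\]
The information per subject is $\cI=\int Vs\,d\Lambda$.
The dimension and the distribution may depend on $n$, subject to the following conditions, in which $B$, $B_q$, and $\kappa>0$ do not.
\begin{enumerate}
\item[(A1)] $|x^\top\beta_0|\le B$ almost surely, and $E|v^\top x|^q\le B_q$ for all $q\ge1$ and all unit vectors $v$.
\item[(A2)] The least eigenvalue of $\cI$ is at least $1/B$.
\item[(A3)] $p\le n^{2/3-\kappa}$ for all large $n$.
\end{enumerate}
We do not truncate the time axis, so uncensored data are included.
Define
\begin{align*}
g&=E\int Y(t)\,r\,z(t)\,z(t)^\top\cI^{-1}z(t)\,d\Lambda(t),\\
m&=E\iint_{t'<t}Y(t)\,r^2\,z(t)\,z(t)^\top\cI^{-1}z(t')\,d\Lambda(t')\,d\Lambda(t),
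\end{align*}
and
\begin{equation}
\label{eq:b}
b^{(\lambda)}=\cI^{-1}\{m+(\lambda-\tfrac12)g\},\qquad b^\dagger=0.
\end{equation}

Below, $(\hat\beta,b)$ stands for $(\hat\beta^{(\lambda)},b^{(\lambda)})$ or $(\hat\beta^\dagger,b^\dagger)$, with any measurable choice of global maximizer.
We set $\hat\beta=0$ if the rank condition fails, if there is no maximizer, or if the chosen maximizer has norm greater than $n^2$.
Some such convention is needed for the mean to exist.
For example, if $p=1$ and the only event has risk set $\{k,i\}$, then the maximizer for $\lambda=1/2$ is $(\log3)/(x_k-x_i)$, which need not be integrable.
For covariates in a fixed finite set and large $n$, Theorem \ref{the:exist} shows that the convention affects the penalized estimators only when the rank condition fails.

Our main theorem identifies the first-order bias of all these estimators.

\begin{theorem}
\label{the:bias}
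Under (A1)--(A3), for every $\varepsilon>0$,
\[
\bigl\|E\hat\beta-\beta_0-b/n\bigr\|=O\{n^\varepsilon(p/n)^{3/2}\}.
\]
In particular, for fixed $p$,
\[
E\hat\beta^{(1/2)}=\beta_0+\frac{\cI^{-1}m}{n}+O(n^{-3/2+\varepsilon}),\qquad
E\hat\beta^\dagger=\beta_0+O(n^{-3/2+\varepsilon}).
\]
\end{theorem}

The same vector $b$ governs the Wald and profile penalized likelihood intervals.

\begin{theorem}
\label{the:ci}
Assume (A1)--(A3).
Let $c=c_n$ be deterministic unit vectors, $\sigma^2=c^\top\cI^{-1}c$, and $\eta_n=c^\top b/(\sigma\sqrt n)$.
There are random variables $Z_n$, the same for all penalties and converging in distribution to $N(0,1)$, such that
\begin{align*}
\sqrt n\,c^\top(\hat\beta-\beta_0)/\sigma&=Z_n+\eta_n+o_p(1),\\
\Bigl[2\bigl\{l^*(\hat\beta)-\max_{c^\top\beta=c^\top\beta_0}l^*(\beta)\bigr\}\Bigr]^{1/2}&=|Z_n+\eta_n|+o_p(1).
\end{align*}
Moreover, $n\,c^\top J(\hat\beta)^{-1}c/\sigma^2\to1$ in probability.
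In particular, both intervals for $c^\top\beta_0$ based on $P_\dagger$ have asymptotically nominal coverage.
\end{theorem}

We introduce some notation for the proofs.
An event has \emph{overwhelming probability} if its complement has probability $O(n^{-N})$ for every $N$.
Following \cite{EKY13}, we write $F\prec h$, or $F=O_\prec(h)$, if for each $\varepsilon>0$ the event $|F|\le n^\varepsilon h$ has overwhelming probability.
A bound is uniform in an index if one such event serves all values of the index.
Constants $C$ and $C_q$ do not depend on $n$.

Fix deterministic unit vectors $c=c_n$ and put $a=\cI^{-1}c$, so that $\|a\|\le B$.
A dot denotes the derivative with respect to $\beta$ in the direction $a$.
Let $M_i(t)=\delta_i1\{t_i\le t\}-r_i\Lambda(t\wedge t_i)$ be the usual counting process martingale \citep{AG82}, and put
\begin{gather*}
\xi_i=\int z_i\,dM_i,\qquad G_i=\int V\,dM_i+\int Y_ir_iz_i\oo\,d\Lambda,\qquad
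\Delta_1=\frac1n\cI^{-1}\sum_i\xi_i,\qquad\beta_1=\beta_0+\Delta_1,\\
W(t)=E_t[\{a^\top z(t)\}z(t)\oo],\qquad\cT=\int Ws\,d\Lambda,\qquad
\cK=-E(G_1a\xi_1^\top+\xi_1a^\top G_1).
\end{gather*}
Let $\cN$ be the convex set $\{\beta:\|X(\beta-\beta_0)\|_\infty\le1\}$.
The symbol $\theta$ denotes either $p/n$ or $p/n+n^{-1/2}$.
By (A3), $\theta\sqrt p$ is at most a negative power of $n$.
Hence, by Lemma \ref{lem:design}, there is $\varepsilon_0>0$ such that, with overwhelming probability,
\begin{equation}
\label{eq:ball}
\|X(\beta-\beta_0)\|_\infty\le n^{-\varepsilon_0}\quad\text{on the ball }\cB=\{\beta:\|\beta-\beta_1\|\le n^{\varepsilon_0}\theta\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{the:bias}]
Since $\int s\,d\Lambda=\Pr(\delta=1)\le1$, we have $\beta_0^\top\cI\beta_0\le B^2$, so $\|\beta_0\|$ is bounded.
Apply Lemma \ref{lem:loc} with $\cA=\R^p$ and $\theta=p/n$.
With overwhelming probability the convention is not invoked and $\nabla l^*(\hat\beta)=0$, and we have $\|\hat\beta-\beta_1\|\prec p/n$.
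Lemma \ref{lem:exp} then gives
\begin{equation}
\label{eq:stoch}
n\,c^\top(\hat\beta-\beta_0)=a^\top U(\beta_0)+c^\top b+Q+O_\prec(p^{3/2}n^{-1/2}).
\end{equation}
Here $EU(\beta_0)=0$ by Lemma \ref{lem:true}, and $EQ=0$.
Since $\|\hat\beta\|\le n^2$, the second moment of the remainder grows at most polynomially in $n$.
By the Cauchy--Schwarz inequality on the exceptional event, its mean is $O(n^\varepsilon p^{3/2}n^{-1/2})$.
Take expectations and choose $c$ parallel to $E\hat\beta-\beta_0-b/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:ci}]
Put $Z_n=\sum_ia^\top\xi_i/(\sigma\sqrt n)$ and $w=Z_n+\eta_n$.
By Lemma \ref{lem:mom}, $\sigma$ is bounded away from $0$ and $\infty$, and Lyapunov's theorem applies to $Z_n$.
Both $Q$ and $a^\top\{U(\beta_0)-\sum_i\xi_i\}$ are $o_p(\sqrt n)$, by Lemmas \ref{lem:exp} and \ref{lem:true}.
Thus \eqref{eq:stoch} gives the first claim.
The last claim follows from \eqref{eq:ball}, \eqref{eq:sandwich}, and $\|J(\beta_0)/n-\cI\|\prec\sqrt{p/n}$.

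For the likelihood ratio, take $\theta=p/n+n^{-1/2}$ and $\cA=\{\beta:c^\top\beta=c^\top\beta_0\}$.
The distance from $\beta_1$ to $\cA$ is $|c^\top\Delta_1|\prec n^{-1/2}$, so a maximizer $\tilde\beta$ over $\cA$ satisfies $\|\tilde\beta-\beta_1\|\prec\theta$ by Lemma \ref{lem:loc}.
Put $h(\beta)=\sqrt n\,c^\top(\beta-\beta_0)/\sigma$ and $a'=a/(\sigma\sqrt n)$, so that $h(\beta+ua')=h(\beta)+u$.
Consider the segment from $\tilde\beta$ to $\tilde\beta+wa'$ and the segment from $\hat\beta-h(\hat\beta)a'\in\cA$ to $\hat\beta$.
Because $|c^\top b|\le Cp$, both lie within $O_\prec(\theta)$ of $\beta_1$.
By Lemma \ref{lem:exp}, there is $\zeta=o_p(1)$ such that $|a'^\top\nabla l^*(\beta)-w+h(\beta)|\le\zeta$ on both segments.
Integrating along the first gives the lower bound, and integrating along the second gives the upper bound, in
\[
w^2-2\zeta|w|\le2\{l^*(\hat\beta)-l^*(\tilde\beta)\}\le\sup_{u\in\R}(2wu-u^2+2\zeta|u|)=(|w|+\zeta)^2 .
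\]
The middle term is nonnegative, so its square root is within $2\zeta$ of $|w|$.
\end{proof}

The function $l^*$ need not be concave, so its global maximizers must be located before it can be expanded.

\begin{lemma}
\label{lem:loc}
Let $\cA$ be an affine subspace whose distance from $\beta_1$ is $O_\prec(\theta)$.
With overwhelming probability, the rank condition holds and $l^*$ attains its maximum over $\cA$.
Uniformly over these maximizers, $\|\beta-\beta_1\|\prec\theta$.
\end{lemma}

\begin{proof}
We work on events of overwhelming probability.
By \eqref{eq:ball} and Lemma \ref{lem:pert}, $\cB\subset\cN$, and on $\cN$ we have $J\succeq(n/C)I_p$ and $\|J\|\prec n$.
In particular, the rank condition holds.

First, we locate the maximizer of $l$.
Lemmas \ref{lem:design} and \ref{lem:true} give
\[
\|U(\beta_0)-J(\beta_0)\Delta_1\|\le\Bigl\|U(\beta_0)-\sum_i\xi_i\Bigr\|+\|J(\beta_0)-n\cI\|\,\|\Delta_1\|\prec p .
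\]
For a unit vector $v$, the Taylor remainder $v^\top\{U(\beta_1)-U(\beta_0)+J(\beta_0)\Delta_1\}$ equals $-\frac12\sum_{k,i}\pi_{ik}(v^\top z_{ik})(\Delta_1^\top z_{ik})^2$ at a point of $\cN$.
By \eqref{eq:jensen}, this is $O_\prec(\|X\Delta_1\|_\infty^2\|Xv\|_1)=O_\prec(p)$, uniformly in $v$.
Thus $\|U(\beta_1)\|\prec p$, and $\|U\|\prec n\theta$ at the projection of $\beta_1$ onto $\cA$.
Since $l$ is strictly concave on $\R^p$ and strongly concave with modulus $n/C$ on $\cB$, it has a unique maximizer $\check\beta$ over $\cA$, with $\|\check\beta-\beta_1\|\prec\theta$ and
\begin{equation}
\label{eq:growth}
l(\check\beta)-l(\beta)\ge\frac n{2C}\min\{\|\beta-\check\beta\|,\,n^{\varepsilon_0}\theta/2\}^2\qquad(\beta\in\cA).
\end{equation}
This proves the lemma for $\lambda=0$.
For the other penalties, a maximizer over $\cA$ exists by Theorem \ref{the:exist}.

Next, we compare the loss in $l$ with the gain in $P$ through the distance
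\[
\tau(\beta,\beta')=\sum_k\sum_i|\pi_{ik}(\beta)-\pi_{ik}(\beta')| .
\]
For $\beta\in\cA$ we have $(\beta-\check\beta)^\top U(\check\beta)=0$.
Therefore, by the inequalities of Pinsker and Cauchy--Schwarz,
\begin{equation}
\label{eq:pinsker}
l(\check\beta)-l(\beta)=\sum_k\sum_{i\in R_k}\pi_{ik}(\check\beta)\log\frac{\pi_{ik}(\check\beta)}{\pi_{ik}(\beta)}\ge\frac{\tau(\beta,\check\beta)^2}{2n}.
\end{equation}
Put $A=J+S$.
The penalty $P_\dagger=\frac12\log|A|-\sum_iu_i^\top A^{-1}u_i$ is a jointly concave function of $(A,u_1,\dots,u_n)$.
Marking values at $\check\beta$ with a check, we obtain, for all $\beta\in\R^p$,
\[
P_\dagger(\beta)-P_\dagger(\check\beta)\le\tr\bigl\{(\tfrac12\check A^{-1}+\check A^{-1}\check K\check A^{-1})(A-\check A)\bigr\}-2\sum_i\check u_i^\top\check A^{-1}(u_i-\check u_i).
\]
Similarly, $P_\lambda(\beta)-P_\lambda(\check\beta)\le\lambda\tr\{\check J^{-1}(J-\check J)\}$.
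In either case, Lemma \ref{lem:pert} yields a random variable $\Gamma\prec p/n$ such that $P(\beta)-P(\check\beta)\le\Gamma\tau(\beta,\check\beta)$ for all $\beta$.

If $\beta$ maximizes $l^*$ over $\cA$ and $d=l(\check\beta)-l(\beta)$, then \eqref{eq:pinsker} gives $d\le\Gamma\sqrt{2nd}$.
Hence $d\le2n\Gamma^2\prec p^2/n\le n\theta^2$, and \eqref{eq:growth} gives $\|\beta-\check\beta\|\prec\theta$.
\end{proof}

\begin{lemma}
\label{lem:exp}
There is a random variable $Q$ with $EQ=0$ and $EQ^2\le Cp$ such that, uniformly on any ball with center $\beta_1$ and radius $O_\prec(\theta)$,
\[
a^\top\nabla l^*(\beta)=a^\top U(\beta_0)-n\,c^\top(\beta-\beta_0)+c^\top b+Q+O_\prec(\theta\sqrt{np}).
\]
\end{lemma}

\begin{proof}
Write $\beta-\beta_0=\Delta=\Delta_1+\Delta_2$, and note that $p/n\le\theta\le2\sqrt{p/n}$.
In the Taylor expansion
\[
a^\top U(\beta)=a^\top U(\beta_0)-a^\top J(\beta_0)\Delta-\tfrac12\Delta^\top\dot J(\beta_0)\Delta+\mathrm{Rem},
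\]
$-6\,\mathrm{Rem}$ is the sum over $k$ of the fourth cumulants of the covariates in the directions $(a,\Delta,\Delta,\Delta)$, under the weights $\pi_{ik}$ at a point of $\cN$.
Each cumulant is at most $4\max_i|a^\top z_{ik}|\sum_i\pi_{ik}|\Delta^\top z_{ik}|^3$ in absolute value.
By \eqref{eq:jensen} and Lemma \ref{lem:design},
\[
\mathrm{Rem}\prec\|X\Delta\|_3^3\prec n\|X\Delta_1\|_\infty^3+\|X\Delta_2\|_\infty\|X\Delta_2\|^2\prec n(p/n)^{3/2}+n\theta^2\prec\theta\sqrt{np}.
\]
In $a^\top\{J(\beta_0)-n\cI\}\Delta$ and $\Delta^\top\dot J(\beta_0)\Delta$, we first replace $\Delta$ by $\Delta_1$.
We then replace $J(\beta_0)$ by $\sum_iG_i$ and $\dot J(\beta_0)$ by $n\cT$.
By Lemma \ref{lem:true} and $\|\Delta_1\|\prec\sqrt{p/n}$, each replacement costs $O_\prec(\theta\sqrt{np})$.
With $\chi_i=(G_i-\cI)a+\frac12\cT\cI^{-1}\xi_i$, this gives
\begin{equation}
\label{eq:score}
a^\top U(\beta)=a^\top U(\beta_0)-n\,c^\top\Delta-\frac1n\sum_{i,j}\chi_i^\top\cI^{-1}\xi_j+O_\prec(\theta\sqrt{np}).
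\end{equation}
The pairs $(\chi_i,\xi_i)$ are independent and centered.
By Lemma \ref{lem:mom}, $-n^{-1}\sum_{i,j}\chi_i^\top\cI^{-1}\xi_j$ has mean $a^\top(m-g/2)$.
Let $Q$ be its deviation from this mean.
The diagonal part of the sum has variance at most $Cp^2/n$, and the off-diagonal part has variance at most $2E(\chi_1^\top\cI^{-1}\chi_1)\le Cp$.
Thus $EQ^2\le Cp$.

It remains to evaluate the derivatives of the penalties.
With $A=J+S$,
\[
\dot P_\lambda=\lambda\tr(J^{-1}\dot J),\qquad
\dot P_\dagger=\tfrac12\tr(A^{-1}\dot A)+\tr(A^{-1}\dot AA^{-1}K)-\tr(A^{-1}\dot K).
\]
Lemma \ref{lem:pert} gives $\tau(\beta,\beta_0)\prec\sqrt{np}$.
By Lemmas \ref{lem:true} and \ref{lem:pert}, the matrices $n^{-1}(J,S,K,\dot J,\dot S,\dot K)$ at $\beta$ are therefore within nuclear distance $O_\prec(p\sqrt{p/n})$ of $(\cI,\cI,\cI,\cT,0,\cK)$.
The same bound holds for $nJ^{-1}-\cI^{-1}$ and $nA^{-1}-\cI^{-1}/2$, because these inverses have bounded operator norms.
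In each trace we replace the normalized factors by their approximations one at a time, starting from the right.
At each step, the other factors have operator norm $O_\prec(1)$.
Up to $O_\prec(p\sqrt{p/n})$, Lemma \ref{lem:mom} then gives
\[
\dot P_\lambda=\lambda a^\top g,\qquad
\dot P_\dagger=\tfrac14a^\top g+\tfrac14a^\top g-a^\top m .
\]
Adding these to \eqref{eq:score} and using \eqref{eq:b} proves the lemma.
\end{proof}

The expression $b^{(0)}=\cI^{-1}(m-g/2)$ has the structure of the parametric formula of \cite{CS68}.
The vector $g$ comes from the third derivative of $l$, and $m$ from the covariance between the information and the score.
The Jeffreys-prior penalty cancels the first of these and leaves the second.

The trace term in \eqref{eq:Pdag} is modeled on the empirical bias-reducing penalty of \cite{KL24} for $M$-estimators, which has the form $-\frac12\tr(J^{-1}K)$.
They obtain finite estimates by adding a further plug-in penalty.
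In \eqref{eq:Pdag}, replacing $J$ by $(J+S)/2$ halves the contribution of $g$ to the derivative of the trace.
The other half is supplied by the log-determinant, which also yields Theorem \ref{the:exist}.
The exponent $2/3$ in (A3) agrees with that obtained by \cite{LSMDW24} for the jackknife in estimating equations with independent summands.
We do not claim that this exponent, or the remainder in Theorem \ref{the:bias}, is optimal.

\section{Failure of bias reduction with the Jeffreys-prior penalty}
\label{sec:fail}

We now show that the term $m$ can be the dominant part of the bias.
Write $\psi=\Pr(\delta=1)$.
In the first two propositions, the distribution does not depend on $n$, $\beta_0=0$, $\psi>0$, and $T^{\rm c}$ is independent of $x$.
The covariate vector has all moments and a nonsingular covariance matrix $\Sigma$.
Put $\tilde x=x-Ex$ and
\[
\gamma=\Sigma^{-1}E(\tilde x\,\tilde x^\top\Sigma^{-1}\tilde x),\qquad\rho=E\{\Lambda(T)\mid\delta=1\}>0 .
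\]

\begin{proposition}
\label{prop:double}
For every $\lambda\ge0$ and $\varepsilon>0$,
\[
E\hat\beta^{(\lambda)}=\Bigl(\rho+\lambda-\frac12\Bigr)\frac{\gamma}{n\psi}+O(n^{-3/2+\varepsilon}).
\]
If $\gamma\ne0$, the first-order bias of $\hat\beta^{(1/2)}$ is nonzero for every censoring distribution.
It is larger in norm than that of Cox's estimator if and only if $\rho>1/4$, and without censoring it is exactly twice as large.
\end{proposition}

\begin{proof}
Here $r=1$ and $Y(t)$ is independent of $x$, so $z(t)=\tilde x$.
By \eqref{eq:comp}, $\int y\,d\Lambda=\psi$ and $\int y\Lambda\,d\Lambda=\psi\rho$.
Hence $\cI=\psi\Sigma$, $g=\Sigma\gamma$, and $m=\rho\Sigma\gamma$, and Theorem \ref{the:bias} gives the formula.
Finally, $\rho>|\rho-1/2|$ is equivalent to $\rho>1/4$, and $\rho=1$ without censoring.
\end{proof}

For a binary covariate, $\gamma=1/\Pr(x=1)-1/\Pr(x=0)$, so the proposition applies to every unbalanced two-sample comparison.
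If all subjects are followed for the same length of time, then $\rho=1+(1-\psi)\log(1-\psi)/\psi$, and the correction increases the bias once about $42\%$ of the subjects have an event.
If the censoring hazard is proportional to the baseline hazard, then $\rho=\psi$, and the threshold is $25\%$.
In both examples $\rho\to0$ as $\psi\to0$, which explains why the correction is effective when events are rare.

The doubling has a simple informal explanation.
Suppose that $n_1$ exposed subjects are followed until failure and compared with a very large control group.
Cox's estimate is then close to $\log\{n_1/\sum\Lambda(t_i)\}$, with the sum taken over the exposed, and its random denominator causes a bias of about $1/(2n_1)$.
The penalty replaces $n_1$ by $n_1+1/2$.
This would be the right correction for a Poisson numerator, but here it adds another $1/(2n_1)$.

The next proposition shows that the missing term cannot be recovered from the local shape of the partial likelihood.

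\begin{proposition}
\label{prop:nogo}
Suppose in addition that $x$ is bounded and $\gamma\ne0$.
Let $\Phi$ be a bounded continuous function, $j\ge2$, and
\[
\hat\beta^\Phi=\hat\beta^{(0)}+\frac1n\Phi\Bigl(\hat\beta^{(0)},\ \frac1n\sum_i\delta_i,\ \frac1n\nabla^2l(\hat\beta^{(0)}),\dots,\frac1n\nabla^jl(\hat\beta^{(0)})\Bigr).
\]
Let $\Lambda(t)=t$.
Then $nE\hat\beta^\Phi$ has a nonzero limit either when $T^{\rm c}=\log2$ or when $T^{\rm c}$ is standard exponential.
\end{proposition}

\begin{proof}
Both censoring distributions give $\psi=1/2$, but $\rho$ equals $1-\log2$ for the first and $1/2$ for the second.
For $q\ge2$, $-\nabla^ql(\beta)$ is the sum over $k$ of the $q$th cumulant tensors of the covariates under the weights $\pi_{ik}(\beta)$.
These tensors are uniformly Lipschitz in $\beta$, because $x$ is bounded.
At $\beta=0$ they are within $O_\prec\{(\#R_k)^{-1/2}\}$ of the $q$th cumulant tensor of $x$, by Lemma \ref{lem:risk}.
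The integers $\#R_k$ are distinct, and $\hat\beta^{(0)}\to0$ in probability.
Hence the argument of $\Phi$ converges in probability to the same constant under both censoring distributions.
By bounded convergence and Proposition \ref{prop:double}, the two limits of $nE\hat\beta^\Phi$ differ by $(2\log2-1)\gamma\ne0$.
\end{proof}

Finally, we consider the bias due to overfitting.
Let $x$ consist of two blocks $x^{(1)}\in\R^{p_1}$ and $x^{(2)}\in\R^{p_2}$.
Suppose that $(x^{(1)},T,T^{\rm c})$ follows a fixed Cox model satisfying (A1) and (A2), with a nonzero coefficient vector $\beta_0^{(1)}$, information $\cI_1$, and bias vectors $b_1^{(\lambda)}$.
Suppose that $x^{(2)}$ is independent of $(x^{(1)},T,T^{\rm c})$, has mean zero and identity covariance, and that (A1) and (A3) hold for $x$.

\begin{proposition}
\label{prop:noise}
There is a nonzero vector $v\in\R^{p_1}$, depending on neither $\lambda$ nor $p_2$, such that the first block of $b^{(\lambda)}$ equals $b_1^{(\lambda)}+p_2v$.
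Consider any coordinate with $v_j\neq0$ and any $\lambda\ge0$.
The Wald and profile penalized likelihood intervals for this coordinate based on $P_\lambda$ have asymptotically nominal coverage if and only if $p_2=o(\sqrt n)$.
Their coverage tends to zero if $p_2/\sqrt n\to\infty$.
\end{proposition}

\begin{proof}
The blocks of $z(t)$ are $z^{(1)}(t)$ and $x^{(2)}$, and $\cI=\operatorname{diag}(\cI_1,\psi I_{p_2})$.
Thus
\[
z(t)^\top\cI^{-1}z(t')=z^{(1)}(t)^\top\cI_1^{-1}z^{(1)}(t')+\|x^{(2)}\|^2/\psi .
\]
The last term contributes nothing to the first block of $g$, since $E\{Y(t)rz^{(1)}(t)\}=0$.
It contributes $p_2\cI_1v$ to the first block of $m$, where
\[
v=\psi^{-1}\cI_1^{-1}E\int Y(t)r^2z^{(1)}(t)\Lambda(t)\,d\Lambda(t).
\]
With variances and covariances taken under $E_t$, we have
\[
\beta_0^{(1)\top}\cI_1v=\psi^{-1}\int\operatorname{Cov}_t(r,\log r)\,s\Lambda\,d\Lambda,\qquad
\int\operatorname{Var}_t(\log r)\,s\,d\Lambda=\beta_0^{(1)\top}\cI_1\beta_0^{(1)}>0 .
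\]
The covariance is nonnegative, and it is positive whenever the variance is positive.
Since $\Lambda>0$ almost everywhere with respect to $d\Lambda$, the first integral is positive, and so $v\ne0$.
For the $j$th coordinate, $\sigma$ is constant and $\eta_n=\{p_2v_j+O(1)\}/(\sigma\sqrt n)$.
Theorem \ref{the:ci} gives the remaining claims.
\end{proof}

Thus each irrelevant covariate adds the same first-order bias to Firth's modified estimator as to Cox's estimator.
By Theorems \ref{the:bias} and \ref{the:ci}, the penalty $P_\dagger$ removes this bias, and its intervals remain valid throughout the range (A3).

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\setcounter{theorem}{0}

\section{Lemmas used in the proofs of Theorems \ref{the:bias} and \ref{the:ci}}

We assume (A1)--(A3) throughout.
Put $R(t)=\sum_iY_i(t)$ and
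\[
\omega_i=1+\Lambda(t_i)+\sup_{t\le t_i}\{\|\mu(t)\|+\|V(t)\|+\|W(t)\|\}.
\]
Event times are almost surely distinct, so the integers $R(t_k)$, $k\in D$, are distinct.
Also $\sum_{i=1}^n1/R(t_i)\le1+\log n$.

\begin{lemma}
\label{lem:mom}
For each $q$, the $L^q$ norms of $\omega_1$, $v^\top\xi_1$, and $v^\top G_1v'$ are bounded uniformly in $n$ and in unit vectors $v,v'$.
The operator norms of $\cI$, $\cT$, and $\cK$ are bounded, $|c^\top b|\le Cp$, and
\[
E\xi_1=0,\quad E\xi_1\oo=EG_1=\cI,\quad E(G_1\cI^{-1}\xi_1)=-m,\quad
\tr(\cI^{-1}\cT)=a^\top g,\quad\tr(\cI^{-1}\cK)=2a^\top m .
\]
\end{lemma}

\begin{proof}
For scalar $f$ and every $q\ge1$, H\"older's inequality gives
\begin{equation}
\label{eq:holder}
|E_tf|\le e^{2B}y(t)^{-1/q}\|f(x)\|_{L^q}.
\end{equation}
Since $q$ is arbitrary, $\|\mu(t)\|+\|V(t)\|+\|W(t)\|\le C_qy(t)^{-1/q}$.
Moreover, $\Lambda(t)\le e^B\log\{1/y(t)\}$, $y$ is nonincreasing, and $\Pr\{y(t_1)\le u\}\le u$.
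Hence all moments of $\omega_1$ are bounded.
The variables $|v^\top\xi_1|$ and $|v^\top G_1v'|$ are bounded by fixed polynomials in $\omega_1$, $|v^\top x_1|$, and $|v'^\top x_1|$, which gives the other moment bounds and the bound on $\|\cK\|$.

The martingale $M_1$ has predictable variation $\int Y_1r_1\,d\Lambda$, and for integrable $\phi$,
\begin{equation}
\label{eq:comp}
E\{\delta\phi(\tilde T,x)\}=E\int Y(t)r\phi(t,x)\,d\Lambda(t).
\end{equation}
This gives $E\xi_1=0$ and $E\xi_1\oo=EG_1=\cI$.
It also gives $\cI=E\{\delta V(\tilde T)\}$ and $\cT=E\{\delta W(\tilde T)\}$, so their norms are at most $E\omega_1$.

The first part of $G_1$ contributes $\int V\cI^{-1}E(Yrz)\,d\Lambda=0$ to $E(G_1\cI^{-1}\xi_1)$.
For the second part, condition on the history just before $t$.
On $\{Y_1(t)=1\}$, the conditional mean of $\xi_1$ is $\int_{[0,t)}z_1\,dM_1=-r_1\int_0^tz_1\,d\Lambda$.
This part therefore contributes $-m$.
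The two trace identities now follow from the definitions, and they imply $|c^\top b|\le Cp$.
\end{proof}

We use two standard inequalities.
The matrix Bernstein inequality \citep[Theorem 1.6]{Tropp12} states that independent centered $d_1\times d_2$ matrices $F_i$ with $\|F_i\|\le L$ satisfy
\[
\Pr\Bigl(\Bigl\|\sum_iF_i\Bigr\|\ge u\Bigr)\le(d_1+d_2)\exp\Bigl(\frac{-u^2/2}{\varsigma+Lu/3}\Bigr),\qquad
\varsigma=\max\Bigl\{\Bigl\|\sum_iEF_iF_i^\top\Bigr\|,\Bigl\|\sum_iEF_i^\top F_i\Bigr\|\Bigr\}.
\]
Suppose that the $F_i$ are independent copies of $F$, not necessarily centered, with $d_1,d_2\le n^2$.
If $\|EFF^\top\|$ and $\|EF^\top F\|$ are at most $C\nu^2$, and $\|F\|$ has $L^q$ norm at most $C_qh$ for all $q$, then truncation at $n^\varepsilon h$ gives
\begin{equation}
\label{eq:bern}
\Bigl\|\sum_i(F_i-EF)\Bigr\|\prec\nu\sqrt n+h .
\end{equation}

The Burkholder--Davis--Gundy inequality in a Hilbert space \citep{MR16} states that a local martingale $\mathcal M$ starting at zero satisfies $E\sup_t\|\mathcal M_t\|^q\le C_qE[\mathcal M]_\infty^{q/2}$ for $q\ge1$, with $C_q$ independent of the dimension.
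Put $\bar M=\sum_iM_i$.
Let $\phi$ be predictable and bounded on $[0,\max_it_i]$ by a fixed polynomial in $n$, $\max_i\|x_i\|$, and $\max_i\omega_i$.
Then events whose complements have overwhelming probability contribute negligibly to the moments of $\sum_k\|\phi(t_k)\|_F^2$.
For deterministic $h\ge1/n$, Markov's inequality therefore gives
\begin{equation}
\label{eq:bdg}
\sum_k\|\phi(t_k)\|_F^2\prec h^2\quad\Longrightarrow\quad\sup_t\Bigl\|\int_0^t\phi\,d\bar M\Bigr\|_F\prec h .
\end{equation}

\begin{lemma}
\label{lem:design}
We have $\max_i(\omega_i+|a^\top x_i|)\prec1$, $\max_i\|x_i\|\prec\sqrt p$, $\|X\|\prec\sqrt n$, $|c^\top\Delta_1|\prec n^{-1/2}$, and $\|\Delta_1\|+\|X\Delta_1\|_\infty\prec\sqrt{p/n}$.
\end{lemma}

\begin{proof}
The first two bounds follow from Markov's inequality and a union bound.
Applying \eqref{eq:bern} to $x_i\oo$, $a^\top\xi_i$, and $\xi_i$, with $(\nu,h)=(\sqrt p,p)$, $(1,1)$, and $(\sqrt p,\sqrt p)$, bounds $\|X\|$, $|c^\top\Delta_1|$, and $\|\Delta_1\|$.
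Finally, $x_i^\top\cI^{-1}\xi_i/n\prec p/n$.
The vector $\Delta_1-\cI^{-1}\xi_i/n$ is independent of $x_i$ and has norm $O_\prec(\sqrt{p/n})$, so its inner product with $x_i$ is $O_\prec(\sqrt{p/n})$ by (A1).
\end{proof}

For $R(t)\ge1$, put $\hat s(t)=\sum_iY_i(t)r_i$ and $\hat E_tf=\sum_iY_i(t)r_if(x_i)/\hat s(t)$.
Define $\hat\mu$, $\hat V$, and $\hat W$ from $\hat E_t$ in the same way as $\mu$, $V$, and $W$ are defined from $E_t$.
Let $\hat\Lambda(t)=\sum_{k:t_k\le t}1/\hat s(t_k)$, so that $d\bar M=\hat s\,d(\hat\Lambda-\Lambda)$.

\begin{lemma}
\label{lem:risk}
Uniformly over $t$ with $R=R(t)\ge1$,
\[
\|\hat\mu-\mu\|\prec\sqrt{p/R},\qquad\|\hat V-V\|_F\prec p/\sqrt R,\qquad\|\hat W-W\|\prec\sqrt{p/R}+p/R,
\]
and $|\hat E_tf-E_tf|\prec R^{-1/2}$ for any scalar $f(x)$ with bounded moments of all orders.
Moreover, $\|\int_0^t\phi\,d(\hat\Lambda-\Lambda)\|_F$ is $O_\prec(R^{-1/2})$ for $\phi=1,\mu,\mu\oo$, and is $O_\prec(\sqrt{p/R})$ for $\phi=V$.
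\end{lemma}

\begin{proof}
Say that a matrix function $f$ has type $(\nu,h)$ if, for all $q$ and all unit vectors $v,v'$, the $L^q$ norms of $\|f(x)v\|$ and $\|f(x)^\top v'\|$ are at most $C_q\nu$, and that of $\|f(x)\|$ is at most $C_qh$.
Scalars with bounded moments have type $(1,1)$.
The vectors $x$ and $(a^\top x)x$ have type $(\sqrt p,\sqrt p)$, and $\operatorname{vec}(x\oo)$ has type $(p,p)$.
The matrices $x\oo$ and $(a^\top x)x\oo$ have type $(\sqrt p,p)$.

For a fixed half-line $L$, apply \eqref{eq:bern} to $F_i=1\{t_i\in L\}r_if(x_i)$.
By H\"older's inequality, the variance parameter is at most $C_q\nu^2\Pr(\tilde T\in L)^{1-1/q}$ for every $q$.
The centered sum is therefore $O_\prec[\nu\{1+n\Pr(\tilde T\in L)\}^{1/2}+h]$.
Using the quantiles of $\tilde T$, choose $O(n)$ half-lines, open, closed, or empty, so that each $[t,\infty)$ lies between two of them whose difference has probability at most $1/n$.
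Each such difference contains $O_\prec(1)$ observations, so it contributes $O_\prec(h)$ to the sum.
It contributes at most $C_qn^{1/q}h$ to the mean.
A union bound now gives, uniformly in $t$,
\begin{equation}
\label{eq:unif}
\|\hat s\hat E_tf-nsE_tf\|\prec\nu\sqrt{1+ny(t)}+h .
\end{equation}
The ratios $\hat s/R$ and $s/y$ lie in $[e^{-B},e^B]$, so the case $f=1$ yields $1+ny(t)\prec R$.
Since $\Pr\{\min_iy(t_i)\le n^{-N-1}\}\le n^{-N}$, inequality \eqref{eq:holder} gives $\|E_tf\|\prec\nu$ for $R\ge1$.
Applying \eqref{eq:unif} to $f$ and to $1$, we conclude that
\[
\|\hat E_tf-E_tf\|\prec\nu/\sqrt R+h/R .
\]
This proves the claims for scalars and for $\hat\mu$.
For the next two claims, use $V=E_tx\oo-\mu\oo$ and
\[
W=E_t\{(a^\top x)x\oo\}-(a^\top\mu)E_tx\oo-E_t\{(a^\top x)x\}\mu^\top-\mu E_t\{(a^\top x)x\}^\top+2(a^\top\mu)\mu\oo .
\]
Every population factor here has operator norm $O_\prec(1)$ by \eqref{eq:holder}.
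Apart from scalars, each product has one matrix factor or two vector factors.
Inserting the errors of the factors gives the stated bounds.

For the last claim, if $R(t)=j$, the integral equals $\int_0^t\phi\,1\{R\ge j\}\hat s^{-1}d\bar M$.
Its quadratic variation is at most $C\sup_{t\le\max_it_i}\|\phi(t)\|_F^2\sum_{j'\ge j}j'^{-2}$.
Apply \eqref{eq:bdg} and a union bound over $j\le n$.
\end{proof}

\begin{lemma}
\label{lem:true}
At $\beta=\beta_0$, we have $EU=0$ and
\begin{gather*}
\Bigl\|U-\sum_i\xi_i\Bigr\|\prec\sqrt p,\qquad\Bigl\|J-\sum_iG_i\Bigr\|\prec p,\qquad\|J-n\cI\|+\|\dot J-n\cT\|\prec\sqrt{np},\\
\|S-n\cI\|_*+\|K-n\cI\|_*+\|\dot S\|_*+\|\dot K-n\cK\|_*\prec p\sqrt{np}.
\end{gather*}
\end{lemma}

\begin{proof}
All integrals are over $[0,\max_it_i]$.
Since $\sum_iY_ir_i(x_i-\hat\mu)=0$, we have $U=\sum_i\int(x_i-\hat\mu)\,dM_i$, so $EU=0$.
Also $J=\int\hat V\,d\bar M+\int\hat V\hat s\,d\Lambda$.
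Hence
\[
U-\sum_i\xi_i=-\int(\hat\mu-\mu)\,d\bar M,\qquad
J-\sum_iG_i=\int(\hat V-V)\,d\bar M-\int\hat s\,(\hat\mu-\mu)\oo\,d\Lambda .
\]
The first two bounds follow from Lemma \ref{lem:risk}, \eqref{eq:bdg}, and $\max_i\Lambda(t_i)\prec1$.
Next, $\dot J=\sum_k\hat W(t_k)$ and $\sum_k\|\hat W(t_k)-W(t_k)\|\prec\sqrt{np}$.
Applying \eqref{eq:bern} to $G_i$ and to $\delta_iW(t_i)$, with $(\nu,h)=(\sqrt p,p)$, gives the third bound.

For the nuclear norms, we use
\begin{equation}
\label{eq:dots}
\dot\pi_{ik}=\pi_{ik}\,a^\top z_{ik},\qquad\dot z_{ik}=-\sum_j\pi_{jk}(a^\top z_{jk})z_{jk}.
\end{equation}
These identities show that the four vectors $\delta_iz_{ii}$, $\delta_i\dot z_{ii}$, $u_i$, and $\dot u_i$ are obtained from
\[
\delta_iz_i(t_i),\qquad-\delta_iV(t_i)a,\qquad\xi_i,\qquad-G_ia
\]
by replacing $(\mu,V,\Lambda)$ with $(\hat\mu,\hat V,\hat\Lambda)$.
To bound the differences, first change the integrator, expanding $z_i\oo$ in $x_i$ and $\mu$, and then change the integrands.
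Since $\hat\Lambda\le C\log n$ and $R(t)\ge R(t_i)$ for $t\le t_i$, Lemma \ref{lem:risk} bounds each difference by $O_\prec\{p/\sqrt{R(t_i)}\}$.
The squared differences therefore sum to $O_\prec(p^2)$.

Let $\alpha_i,\alpha_i'$ be any two of the four displayed vectors, and let $\hat\alpha_i,\hat\alpha_i'$ be their empirical versions.
The Cauchy--Schwarz inequality gives $\|\sum_i(\hat\alpha_i\hat\alpha_i'^\top-\alpha_i\alpha_i'^\top)\|_*\prec p\sqrt{np}+p^2$.
By \eqref{eq:bern}, applied to $\operatorname{vec}(\alpha_i\alpha_i'^\top)$, the sum $\sum_i\alpha_i\alpha_i'^\top$ is within Frobenius distance $O_\prec(p\sqrt n)$ of its mean, and hence within nuclear distance $O_\prec(p\sqrt{np})$.
The required means follow from Lemma \ref{lem:mom} and from \eqref{eq:comp}, which gives $E\{\delta z(\tilde T)\oo\}=\cI$ and $E\{\delta V(\tilde T)a\,z(\tilde T)^\top\}=0$.
\end{proof}

\begin{lemma}
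\label{lem:pert}
The following bounds hold uniformly, where a prime denotes evaluation at $\beta'$ and $\tau=\tau(\beta,\beta')$.
\begin{enumerate}
\item[(i)] For $\beta\in\cN$, we have $J\succeq(n/C)I_p$ with overwhelming probability, the operator norms of $J,S,K,\dot J,\dot S$ are $O_\prec(n)$, $\max_i(\|u_i\|+\|\dot u_i\|)\prec\sqrt p$, and $\tau(\beta,\beta_0)\prec n\|\beta-\beta_0\|$.
Moreover, for all $v\in\R^p$,
\begin{equation}
\label{eq:jensen}
\sum_k\sum_i\pi_{ik}|v^\top z_{ik}|^j\le C(\log n)\|Xv\|_j^j\qquad(j=1,2,3).
\end{equation}
\item[(ii)] For all $\beta,\beta'\in\R^p$, the nuclear norms of $J-J'$, $S-S'$, $\dot J-\dot J'$, and $\dot S-\dot S'$ are $O_\prec(p\tau)$, and $\sum_i(\|u_i-u_i'\|+\|\dot u_i-\dot u_i'\|)\prec\sqrt p\,\tau$.
For $\beta,\beta'\in\cN$, also $\|K-K'\|_*+\|\dot K-\dot K'\|_*\prec p\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:design}, $\|z_{ik}\|\prec\sqrt p$ and $|a^\top z_{ik}|\prec1$, uniformly in $i$, $k$, and $\beta\in\R^p$.

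(i) If $\|X(\beta-\beta_0)\|_\infty\le h$, then $\pi_{ik}(\beta)/\pi_{ik}(\beta_0)\in[e^{-2h},e^{2h}]$ for $i\in R_k$.
By \eqref{eq:J},
\begin{equation}
\label{eq:sandwich}
e^{-4h}J(\beta_0)\preceq J(\beta)\preceq e^{4h}J(\beta_0).
\end{equation}
With Lemma \ref{lem:true}, this gives both bounds on $J$.
On $\cN$ we have $\pi_{ik}\le C/R(t_k)$, so $H_i\le C\log n$.
Jensen's inequality bounds the left side of \eqref{eq:jensen} by $2^j\sum_iH_i|v^\top x_i|^j$, and it also gives $v^\top Sv\le2(1+\max_iH_i)\|Xv\|^2$.
The bound on $K$ follows from \eqref{eq:K}.
Since $\dot J=\sum_{k,i}\pi_{ik}(a^\top z_{ik})z_{ik}\oo$, we have $|v^\top\dot Jv|\prec v^\top Jv$.
By \eqref{eq:dots} and the Cauchy--Schwarz inequality, $|v^\top\dot Sv|\prec(v^\top Sv)^{1/2}(v^\top Jv)^{1/2}$.
The bounds on $u_i$ and $\dot u_i$ follow from \eqref{eq:dots} and the bound on $H_i$.
Finally, the derivative of $\pi_{ik}$ in the direction $\Delta=\beta-\beta_0$ is $\pi_{ik}\Delta^\top z_{ik}$, so \eqref{eq:jensen} gives $\tau(\beta,\beta_0)\prec\|X\Delta\|_1\prec n\|\Delta\|$.

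(ii) Put $\tau_k=\sum_i|\pi_{ik}-\pi_{ik}'|$.
Then $\|z_{ik}-z_{ik}'\|\prec\sqrt p\,\tau_k$ and $|a^\top(z_{ik}-z_{ik}')|\prec\tau_k$.
By \eqref{eq:dots}, also $\|\dot z_{ik}\|\prec\sqrt p$ and $\|\dot z_{ik}-\dot z_{ik}'\|\prec\sqrt p\,\tau_k$.
In the $k$th summand of each quantity, change one factor at a time, using $\sum_i\pi_{ik}=1$ and $\|vw^\top\|_*=\|v\|\|w\|$.
The change is $O_\prec(p\tau_k)$ for each of the four matrices.
For the vectors $u_i$ and $\dot u_i$, the changes sum over $i$ to $O_\prec(\sqrt p\,\tau_k)$.
Summing over $k$ proves the first claims.
The claims for $K$ and $\dot K$ follow from these and the bounds on $\|u_i\|$ and $\|\dot u_i\|$ in (i).
\end{proof}

\end{document}
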